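# Lossless Decoding of Intransitive Classifiers for Non-Smooth Ranking Measures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking can be reduced to pairwise classification by weighting each pair by the effect of swapping it in the output list. When the classifier has cycles, the procedure that turns it into a list also decides which of its errors count. We ask whether any such procedure keeps the reduction robust. For NDCG@k, every deterministic procedure has an infinite regret ratio, and the ratio of QuickSort grows linearly with the number $n$ of documents. We then show that there is exactly one distribution over lists whose expected swap-weighted loss equals that of the classifier for every monotone ranking measure. It gives the optimal regret ratio 1 for NDCG under all discounts and label distributions, and for MAP, MRR and ERR under conditionally independent labels. Our algorithm, ExRank, samples its top $k$ exactly with $O(nk\log n)$ expected classifier calls. Finally, we prove that ratio 1 at all cutoffs up to $k$ requires $\Omega(nk)$ calls.

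**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; I.2.6 [Learning]

**General Terms:** Theory, Algorithms

**Keywords:** Learning to rank, reductions, tournaments, perfect sampling

## 1. INTRODUCTION

Retrieval measures such as NDCG, MAP and MRR care mostly about the top of a list. LambdaRank [6] passes this emphasis to a pairwise learner by weighting each pair by the change that swapping it would cause in the measure.

Sun, Qin, Tao and Wang [17] cast this practice as a reduction from NDCG to importance weighted classification. They order documents by their numbers of pairwise wins, compute the weights from the resulting positions, and state that NDCG regret is bounded by classification regret for every classifier. Two issues remain.

First, their proof treats the classifier as a permutation, and the statement fails otherwise. If three documents beat one another in a cycle, they receive the same position and all weights vanish. Breaking ties does not restore the bound, because the chosen list can place the classifier's errors where they weigh little or nothing.

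Second, they leave measures other than NDCG to future work. It is not clear whether a repair for one measure could serve another.

We settle both issues with one *decoder*, that is, one procedure for turning a classifier into a list. Repeatedly choose a random pair of documents, and give the classifier's winner the better of their two positions. The stationary distribution of this process is the unique decoder that preserves swap-weighted loss for all monotone measures. It yields factor-one bounds for all four measures discussed in [17], without being told which one is in use.

We then show how to sample this distribution exactly, with a number of classifier calls that is optimal up to a logarithm. We also determine when sorting by wins survives with a worse constant. Among the discounts $t^{-\alpha}$, it does so exactly when $\alpha\le1$.

Section 2 reviews related work. Section 3 gives the framework and the main theorems, and Section 4 presents the algorithm. Section 5 analyzes the standard decoders, and Section 6 concludes. Proofs are in the appendix.

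## 2. RELATED WORK

Earlier guarantees fall into two categories. The first concerns scoring functions, whose preferences are transitive. It includes the upper bounds on NDCG error in [17, 18], the consistency theory of [16], and the negative results for MAP and ERR in [7]. Our Lemma 1 extends Lemma 1 of [17] to expected gains and to other measures.

The second category allows arbitrary classifiers. For bipartite pairwise error, Balcan et al. [4] obtain regret ratio 2 by sorting by wins. Ailon and Mohri [2] obtain ratio 1 with QuickSort, which also preserves that loss exactly. They further prove a factor 2 for losses weighted by positions in the *true* ranking. In these results the weights do not depend on the decoder's output, and Section 5 shows that both decoders fail when they do. Cycles have recently regained attention in reranking by language models, where [1] reports them as tied tiers.

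Our tools have precedents. The top position of our process follows the chain behind the Markov tournament solution [13] and the MC4 aggregation rule [9]. Gavenčiak, Geissmann and Lengler [10] study sorting by random swaps under independent comparison errors. Choosing a stationary distribution to cancel an error term is familiar from swap regret [5]. The sampler uses coupling from the past [15] in Wilson's read-once form [19]. Its bounding chain [11] tracks order relations through comparators, as is done for sorting networks [12]. To our knowledge, the lossless identity, its uniqueness, and the bounds on calls and regret ratios are new.

## 3. REDUCTION FRAMEWORK

### 3.1 Ranking Measures

Fix a query with items $[n]$, $n\ge2$, and put $N=\binom n2$. A ranking $\pi$ gives item $i$ position $\pi_i$, and $S_t$ denotes its first $t$ items. Labels $y_i$ are nonnegative integers. Let $\pi^{ij}$ be obtained from $\pi$ by giving $i$ the better and $j$ the worse of their two positions. A measure $M$ is *monotone* if $M(\pi^{ij},y)\ge M(\pi^{ji},y)$ whenever $y_i\ge y_j$.

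Take a discount $b_1\ge\dots\ge b_n\ge b_{n+1}=0$ and put $\delta_t=b_t-b_{t+1}$. We use three families of monotone measures.

- **Positional.** $M=\sum_i a_ib_{\pi_i}=\sum_t\delta_t\sum_{i\in S_t}a_i$, where $a_i=Z(y)(2^{y_i}-1)$ and $Z(y)\ge0$ is a normalizer. NDCG has $b_t=1/\log_2(1+t)$. Precision@k and Winner Takes All are also positional.
- **Cascade.** $M=\sum_t\delta_t\big(1-\prod_{i\in S_t}(1-g(y_i))\big)$, where $g$ is nondecreasing with values in $[0,1]$. Taking $b_t=1/t$ gives ERR [8] and reciprocal rank.
- **Average precision (AP)** [3]. Labels are binary, and $M=Z\sum_t\delta_t\binom{y(S_t)+1}{2}$. Here $y(S)=\sum_{i\in S}y_i$ and $Z=1/\max(1,y([n]))$. The usual choice is $b_t=1/t$.

The version "@k" sets $b_t=0$ for $t>k$.

### 3.2 Problem Definition

A classifier $c$ is a tournament on $[n]$, and $i\to j$ means that $c$ prefers $i$ to $j$. A ranking is identified with the corresponding transitive classifier. A decoder maps $c$ to a possibly random ranking without seeing the labels.

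**Definition 1.** The *swap-weighted loss* of $c$ at ranking $\pi$ is
$$\ell(c;\pi,y)=\sum_{i\to j}\big|M(\pi^{ij},y)-M(\pi^{ji},y)\big|\cdot\mathbf 1(y_j>y_i).$$
A decoder is *lossless* for $M$ if its output satisfies $E\,\ell(\pi;\pi,y)=E\,\ell(c;\pi,y)$ for all $c$ and $y$.

For NDCG the weight is $|a_i-a_j|\,|b_{\pi_i}-b_{\pi_j}|$, as in [17].

**Definition 2.** Let $y$ have a finitely supported distribution $P$, and let $\pi$ be decoded from $c$ independently of $y$. Put $L(c')=E\,\ell(c';\pi,y)$. The two regrets are
$$r_{\rm rank}=\max_\sigma E\,M(\sigma,y)-E\,M(\pi,y),\qquad r_{\rm class}=L(c)-\min_{c'}L(c').$$
The decoder's *regret ratio* is the least $\rho$ such that $r_{\rm rank}\le\rho\,r_{\rm class}$ for all $c$ and $P$.

Thus $c$ and its competitors face the same weighted classification problem, namely the one generated by the deployed ranking. All quantities are conditional on the query and its documents, and the bounds may be averaged over queries.

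**Procedure 1** Exchange-Step (ranking $\pi$, classifier $c$)

1. Draw one of the $N$ pairs uniformly, and name it so that $i\to j$.
2. Return $\pi^{ij}$.

### 3.3 The Main Theorems

**THEOREM 1.** *For every classifier $c$, Procedure 1 has a unique stationary distribution $\nu_c$. A decoder is lossless for all monotone measures if and only if its output has distribution $\nu_c$ for every $c$.*

We call this the *exchange decoder*.

**THEOREM 2.** *For every classifier and discount, the exchange decoder satisfies*
$$r_{\rm rank}\le r_{\rm class}$$
*in each of the following cases:*

*(a) $M$ is positional and $P$ is arbitrary;*

*(b) $M$ is a cascade measure or AP, and the labels are independent under $P$.*

*In particular, for all three families and every $y$,*
$$\max_\sigma M(\sigma,y)-E\,M(\pi,y)\le E\,\ell(c;\pi,y).$$

The constant 1 is optimal. Take NDCG and the transitive classifier with order $1,\dots,n$. A decoder with finite ratio must put item 1 first, since it might be the only relevant item. If item 2 is the only relevant item instead, the two regrets are equal and positive.

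For AP, no decoder has a finite ratio over all dependent labels. We adapt an example from [7]. Let $c$ have order $1,2,3,4$. A decoder with finite ratio must output this order, since any prefix might be the relevant set. Let $y=(1,1,0,0)$ with probability $0.48$, and $y=(0,0,1,1)$ otherwise. The output has expected AP $209/300$, and each swap between the two halves gives at most $202/300$. Hence $r_{\rm class}=0$, although the reverse order achieves $216/300$.

The proof of Theorem 2 also shows that one optimal ranking is an optimal classifier for every distribution of $\pi$. This removes the apparent circularity in training. Suppose an online learner receives i.i.d. queries, each weighted by decoding its current classifier. Its expected cumulative ranking regret is then at most its expected cumulative weighted regret against one fixed Bayes classifier.

The method also works with smaller weights. For $p<q$, put $\omega(p,q)=\omega(q,p)=\max_{p\le t<q}\delta_t$, which is at most $b_p-b_q$.

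**PROPOSITION 1.** *Let $M$ be positional. Perform each exchange of Procedure 1 only with probability $\omega(\pi_i,\pi_j)/|b_{\pi_i}-b_{\pi_j}|$, where $0/0=0$. Any stationary distribution satisfies $r_{\rm rank}\le r_{\rm class}$ for the weights $|a_i-a_j|\,\omega(\pi_i,\pi_j)$.*

For a linear discount, $\omega$ is constant and we recover the bipartite factor 1 of [2]. The efficient sampler below concerns Procedure 1 only.

## 4. EXRANK

### 4.1 Certificates

Encode a top-$k$ list by $x_i=\max(k+1-\pi_i,0)$. An exchange on $i\to j$ replaces $(x_i,x_j)$ by their maximum and minimum. To detect when the list no longer depends on its starting value, we keep a set $A$ of *live* items and a strict partial order $\succ$ on $A$. If $u\succ v$, we call $u$ a superior of $v$ and $v$ an inferior of $u$.

**Procedure 2** Update (pair, list $x$, certificate $(A,\succ)$)

1. If neither item is live, return.
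2. Call the classifier, name the pair so that $i\to j$, and apply the exchange to $x$.
3. If only $j$ is live, or if $j\succ i$, interchange the names $i$ and $j$ in $(A,\succ)$.
4. If both are live and incomparable, the step is *informative*:
   - Give $i$ the intersection of their sets of superiors and the union of their sets of inferiors.
   - Simultaneously, give $j$ the union of the superiors and the intersection of the inferiors.
   - Add $i\succ j$. If $j$ now has at least $k$ superiors, remove it from $A$.

### 4.2 Algorithm

Let $H_N=\sum_{s=1}^N1/s$.

**Algorithm 1** ExRank (classifier $c$, cutoff $k\le n$)

Start from any top-$k$ list $x$ and repeat the following *block*.

1. Save $x$. Reset $A=[n]$, with the empty order.
2. Apply Procedure 2 to $\lceil2NH_N\rceil$ independent uniform pairs.
3. Call the block *certified* if $A$ is now totally ordered.
4. If this is the second certified block, return the list saved in step 1.

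**THEOREM 3.** *For every classifier, the output of ExRank is distributed exactly as the top $k$ of $\nu_c$. The expected number of classifier calls is at most $44\,nkH_N=O(nk\log n)$.*

Each call requires $O(n)$ bookkeeping, so the expected time is $O(n^2k\log n)$. If answers are cached, the number of calls never exceeds $N$.

**THEOREM 4.** *Suppose a decoder has regret ratio 1 for each of NDCG@1, …, NDCG@k. On a transitive classifier it makes at least $k(2n-k-1)/4$ calls in expectation.*

Thus the number of calls of ExRank is optimal within a factor $O(\log n)$. With caching, it is optimal within a factor 2 for complete rankings.

## 5. COMPARISON WITH BASELINES

### 5.1 Truncated Measures

**THEOREM 5.** *For NDCG@k:*

*(a) if $n\ge k+2$, every deterministic decoder has infinite regret ratio;*

*(b) if $n\ge k+3$, randomized QuickSort has ratio at least $(n-k+1)/3$.*

**Table 1: Decoders for NDCG@k.**

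| Decoder | Regret ratio | Expected calls |
|---|---|---|
| Sorting by wins [4, 17] | $\infty$ | $N$ |
| QuickSort [2] | $\ge(n-k+1)/3$ | $O(n+k\log k)$ |
| ExRank | $1$ | $O(nk\log n)$ |

### 5.2 Untruncated Measures

Without truncation, sorting by wins still misses ratio 1. On a three-cycle, let the only relevant item be the loser of the pair in positions 2 and 3. The NDCG ratio is then at least $(b_1-b_2)/(b_2-b_3)>2.8$. However, the claim of [17] does hold up to a constant once weights are computed from the actual positions.

**THEOREM 6.** *Consider sorting by wins, with any tie-breaking rule, for a positional measure with positive normalizer on nonzero labels. Its regret ratio is bounded independently of $n$ for $b_t=1/\log_2(1+t)$, and for $b_t=t^{-\alpha}$ with fixed $0<\alpha\le1$. For fixed $\alpha>1$ the ratio is $\Theta(n^{\alpha-1})$.*

## 6. CONCLUSIONS

Under swap weights, intransitivity can make the standard decoders arbitrarily bad, yet it costs nothing under the exchange decoder. This decoder is unique in being lossless for all monotone measures, and it can be sampled exactly with nearly the fewest possible calls.

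Our guarantees hold in expectation over the decoder, and we have not tested the algorithm empirically. It remains open whether the logarithm in Theorem 3 can be removed, and how many calls suffice for ratio $1+\varepsilon$ at all cutoffs.

## APPENDIX

### Proof of Theorem 1

Existence of a stationary distribution is automatic on a finite state space. Uniqueness is shown in the proof of Theorem 3, which does not use the present argument.

By monotonicity, preferring $j$ costs exactly $M(\pi^{ij},y)-M(\pi^{ji},y)$ more than preferring $i$. Hence, for any classifiers $c$ and $c'$,
$$\ell(c';\pi,y)-\ell(c;\pi,y)=\sum_{\substack{i\to j\text{ in }c\\ j\to i\text{ in }c'}}\big[M(\pi^{ij},y)-M(\pi^{ji},y)\big].\tag{1}$$
Take $c'=\pi$. For an arc $i\to j$ of $c$, we have $\pi^{ji}=\pi$ if $\pi$ disagrees with it, and $\pi^{ij}=\pi$ otherwise. Therefore
$$\ell(\pi;\pi,y)-\ell(c;\pi,y)=\sum_{i\to j}\big[M(\pi^{ij},y)-M(\pi,y)\big].\tag{2}$$
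The right side is $N$ times the expected change of $M$ in one step. Its mean is zero at stationarity.

Conversely, suppose a decoder is lossless for all monotone measures. By (2), applying one step to its output preserves the mean of every such measure. Fix a ranking $\sigma$. At $y=(1,\dots,n)$, define
$$M_\epsilon(\pi,y)=-\sum_i i\,\pi_i+\epsilon\,\mathbf 1(\pi=\sigma),$$
and let $M_\epsilon=0$ at other labels. Correcting an inverted pair raises the first term by at least 1, so $M_0$ and $M_{1/2}$ are monotone. Subtracting them shows that one step preserves the probability of $\sigma$. Since $\sigma$ is arbitrary, the output distribution is stationary. ∎

### Proof of Theorem 2

Write $\bar M(\pi)=E_yM(\pi,y)=\sum_t\delta_tf(S_t)$. For $v\in S$ and $u\notin S$, put $\Gamma_S(v,u)=f(S-v+u)-f(S)$.

**Lemma 1.** *In cases (a) and (b), there are scores $\mu_i$ such that:*

*(i) $\Gamma_S(v,u)\ge0$ whenever $\mu_u\ge\mu_v$;*

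*(ii) if $S^*$ consists of $|S|$ items of largest score, then*
$$f(S^*)-f(S)\le\sum_{v\in S\setminus S^*}\ \sum_{u\in S^*\setminus S}\Gamma_S(v,u).$$

PROOF. List $S\setminus S^*$ as $v_1,\dots,v_m$ and $S^*\setminus S$ as $u_1,\dots,u_m$. Transform $S$ into $S^*$ by replacing $v_s$ with $u_s$ in turn.

*Positional measures.* Take $\mu_i=Ea_i$. Then $f$ is additive and $\Gamma_S(v,u)=\mu_u-\mu_v$, which gives both claims.

*Cascade measures.* Take $\mu_i=Eg(y_i)$. By independence,
$$\Gamma_S(v,u)=(\mu_u-\mu_v)\prod_{i\in S-v}(1-\mu_i).$$
This gives (i). Earlier replacements can only decrease the product, so replacement $s$ gains at most $\Gamma_S(v_s,u_s)$. This gives (ii).

*AP.* Take $\mu_i=Ey_i$ and put $e_i=E[Zy_i]$. Suppose $\mu_u\ge\mu_v$, and let $X\ge0$ depend only on labels other than $y_u,y_v$. Then
$$E[ZX(y_u-y_v)]\ge0.\tag{3}$$
Indeed, given the other labels, the outcomes $(1,0)$ and $(0,1)$ have the same $Z$, and their probabilities differ by $\mu_u-\mu_v$. It follows that
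$$\Gamma_S(v,u)=E\big[Z(y_u-y_v)(1+y(S-v))\big]\ge e_u-e_v\ge0,$$
which is (i).

In replacement $s$, the last factor is changed by $\sum_{s'<s}(y_{u_{s'}}-y_{v_{s'}})$, which is at most $m-1$. By (3), this replacement gains at most $\Gamma_S(v_s,u_s)+(m-1)(e_{u_s}-e_{v_s})$. The extra terms are covered by the unmatched pairs, because
$$\sum_{s\ne s'}\Gamma_S(v_s,u_{s'})\ge(m-1)\sum_s(e_{u_s}-e_{v_s}).$$
This gives (ii). ∎

PROOF (of Theorem 2). Let $\sigma$ sort the items by decreasing $\mu$. By (i), it maximizes $\bar M$. By (i) and (1), it also minimizes $L$, whatever the distribution of $\pi$.

If $\pi_v<\pi_u$, then
$$\bar M(\pi^{uv})-\bar M(\pi)=\sum_{\pi_v\le t<\pi_u}\delta_t\Gamma_{S_t}(v,u).$$
Apply (ii) at each $t$, with $S^*$ the first $t$ items of $\sigma$. Adding terms that are nonnegative by (i), and then using (1), we get
$$\bar M(\sigma)-\bar M(\pi)\le\sum_{\substack{\sigma_u<\sigma_v\\ \pi_v<\pi_u}}\big[\bar M(\pi^{uv})-\bar M(\pi)\big]=E_y\big[\ell(\pi;\pi,y)-\ell(\sigma;\pi,y)\big].$$
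Average over $\pi\sim\nu_c$. By Theorem 1, the right side becomes $L(c)-L(\sigma)=r_{\rm class}$. The last assertion of the theorem is the case where $P$ is a point mass. ∎

### Proof of Proposition 1

For the smaller weights, (1) and (2) hold with each summand multiplied by its acceptance probability. So any stationary distribution is again lossless. With $\mu_i=Ea_i$ and $\sigma$ as above, it remains to show
$$\bar M(\sigma)-\bar M(\pi)\le\sum_{\pi_v<\pi_u}(\mu_u-\mu_v)_+\,\omega(\pi_v,\pi_u).$$
Both sides are integrals over the level sets $\{i:\mu_i>\theta\}$, so we may assume that $\mu$ is binary.

Move the relevant items to the top, preserving their order. An item at position $q$ with $h$ irrelevant items above it gains $\sum_{s=1}^h\delta_{q-h+s-1}$. The $s$-th of those irrelevant items has position at most $q-h+s-1$. Its pair with the relevant item therefore has $\omega\ge\delta_{q-h+s-1}$. Summing proves the inequality. ∎

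### Proof of Theorem 3

**Lemma 2.** *Throughout a block, $\succ$ is a strict partial order in which every item has at most $k-1$ superiors. For every starting list, $x$ vanishes outside $A$, and $u\succ v$ implies $x_u\ge x_v$.*

PROOF. The claims hold initially. A noninformative step either changes nothing or interchanges $i$ and $j$ in both the list and the certificate.

Consider an informative step. The new relations are valid for a maximum and a minimum. They form a strict partial order for the following reasons.

- Among the other items, unions and intersections of upward closed sets are upward closed, and likewise for downward closed sets.
- An item formerly above both $i$ and $j$ is above everything formerly below either.
- An item formerly above either is above everything formerly below both.
- New superiors of $i$ are superiors of $j$, and new inferiors of $j$ are inferiors of $i$. No item is now below $j$ and above $i$.

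Every third item keeps its numbers of superiors and inferiors. Item $i$ has at most $k-1$ superiors, and $j$ has at most $2k-1$. If $j$ has at least $k$, then $x_j=0$, since otherwise $k+1$ entries would be positive. Removing $j$ therefore restores all the claims. ∎

PROOF (of Theorem 3).

*Exactness.* If $A$ is totally ordered, Lemma 2 shows that it has at most $k$ items and contains all $k$ positive entries. So the certificate determines the list. Certificates do not depend on $x$, and hence a certified block maps all lists to the same list.

Let $U$ be the number of incomparable live pairs. A step is informative with probability $U/N$. Such a step creates exactly one more comparable pair before any removal, so it decreases $U$ by at least one. Other steps preserve $U$. The expected time to reach $U=0$ is therefore at most $NH_N$. By Markov's inequality, each block is certified independently with some probability $p\ge1/2$.

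We now use Wilson's argument [19]. The output results from one certified block followed by $G$ uncertified blocks, where $\Pr(G=g)=p(1-p)^g$. Consider any stationary version of the chain, run from the infinite past. Looking back from a block boundary to the last certified block gives the same description of its state. Hence every stationary distribution equals the output distribution. Taking $k=n$ proves the uniqueness claimed in Theorem 1. For general $k$, the top $k$ of $\nu_c$ is stationary for the list chain, which proves exactness.

*Calls.* Imagine continuing one block until $U=0$. At a state with $U>0$, put $m=|A|$, and let $J$ be the number of informative steps still to come on this run. Clearly $J\le U$.

A removed item has at most $2k-1$ superiors. It has no inferior, since that item would have more than $k$ superiors. So a removal deletes at most $2k-1$ comparable pairs. There are $m-k$ removals to come, and $\binom k2$ comparable pairs at the end. Thus
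$$J\le\tbinom k2+(2k-1)(m-k)\le2km.$$
If $m\ge4k$, then $U\ge\binom m2-(k-1)m\ge m^2/4$, so $m/U\le4/m\le8k/J$. If $m<4k$, then $m/U\le4k/J$.

Between informative steps, $m$ and $U$ are constant, and at most $nm$ pairs trigger a call. The conditional expected number of calls up to and including the next informative step is therefore at most $nm/U$. On every run, $J$ decreases by one at each informative step and starts at most at $N$. So the quantities $nm/U$ sum to at most $8nkH_N$.

Once $U=0$, a step makes a call with probability at most $nk/N$. A block has at most $3NH_N$ steps, so it makes at most $11nkH_N$ calls in expectation. The expected number of blocks is $2/p\le4$, and Wald's identity completes the proof. ∎

### Proof of Theorem 4

Let $c$ have order $1,\dots,n$. Fix $p\le k$ and $q>p$, and obtain $c'$ by reversing the arc $p\to q$. We use NDCG@p and deterministic binary labels.

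Neither classifier errs when the relevant set is $\{1,\dots,p-1\}$. Under both classifiers, the decoder must therefore put these items in the first $p-1$ positions almost surely. Under $c$ it must likewise put item $p$ in position $p$.

For $u\ge p$, let $z_u$ be the probability that $u$ is in position $p$ under $c'$. Take the relevant set $\{1,\dots,p-1,u\}$ and divide both regrets by $Zb_p$. Ratio 1 gives
$$1-z_u\le\sum_{v\ge p:\ v\to u}(z_u+z_v).$$
Summed over $u\ge p$, both sides equal $n-p$. So every one of these inequalities is an equality. The case $u=p$ reads $1-z_p=z_p+z_q$, whence $z_p\le1/2$.

Runs on $c$ and $c'$ with the same random bits agree unless the pair $\{p,q\}$ is queried. So the run on $c$ queries it with probability at least $1/2$. There are $k(2n-k-1)/2$ such pairs. ∎

### Proof of Theorem 5

In both constructions, a set $D$ of $k-1$ items beats all others.

(a) Let a three-cycle beat all remaining items. If the decoder does not put $D$ first, the relevant set $D$ gives $r_{\rm class}=0<r_{\rm rank}$.

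Otherwise, let $v$ be the item in position $k$. Choose $u$ in the cycle with $u\to v$, and make $D\cup\{u\}$ relevant. The only error is the cycle arc $w\to u$. Since $w\ne v$, both its ends are below position $k$, and its weight is zero. Again $r_{\rm class}=0<r_{\rm rank}$.

(b) Let the $m=n-k+1$ items outside $D$ be $u,v,z$ and a nonempty transitive set $W$, with
$$u\to v,\quad v\to W,\quad W\to u,\quad W\to z,\quad z\to u,\quad z\to v.$$
QuickSort puts $D$ first, and its first pivot outside $D$ is uniform among these $m$ items. Position $k$ goes to $v$ if this pivot is in $W$, to $z$ if it is $v$, and to a member of $W$ if it is $u$ or $z$.

Make $D\cup\{u\}$ relevant. Item $u$ never enters the top $k$, so $r_{\rm rank}=Zb_k$. An error has positive weight only when the item in position $k$ beats $u$. Hence $r_{\rm class}=3Zb_k/m$. ∎

### Proof of Theorem 6

*Upper bound.* Extend $b_t$ to all $t\ge1$ by its formula, and put $\eta_t=b_t-b_{t+1}$. These differences are positive and nonincreasing. Define
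$$\gamma=\max_{s\le t\le8n}\frac{s^2\eta_s}{t^2\eta_t}.$$
For the logarithmic discount, $\eta_t=\Theta(1/(t\log^2(1+t)))$, so $\gamma=O(1)$. For powers, $\eta_t=\Theta(t^{-\alpha-1})$, so $\gamma=O(\max(1,n^{\alpha-1}))$. We show that the ratio is $O(\gamma)$. Since $\sum s^{-2}<2$,
$$b_1-b_t\le8\gamma t^2\eta_{2t}\qquad(t\le4n).\tag{4}$$

Fix the output $\pi$ and put $\mu_i=Ea_i$. By (1), $r_{\rm class}=\sum_{i\to j}(\mu_j-\mu_i)_+|b_{\pi_i}-b_{\pi_j}|$. Integrating over level sets, we may assume that $\mu$ is the indicator of a set of $r\ge1$ relevant items.

Write $\ell=r_{\rm class}$. Let $d(v)$ be the number of items beating $v$, let $h(v)$ be the number of erroneous arcs at $v$, and let $\kappa(v)$ be their total weight. Thus $\sum_v\kappa(v)=2\ell$.

If $\pi_v\le t$, then $|b_{\pi_v}-b_q|\ge\eta_{2t}\min(|\pi_v-q|,t)$ for every $q$. The $s$-th nearest other position is at distance at least $s/2$. Hence
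$$\kappa(v)\ge\eta_{2t}\,\psi(h(v)),\qquad\psi(h)=\int_0^h\min(s/2,t)\,ds.\tag{5}$$
The function $\psi$ is convex and increasing, and equals $h^2/4$ for $h\le2t$.

Let $F$ be a nonempty set of irrelevant items lying wholly above a nonempty set $G$ of relevant items, all within the top $t$. Counting the arcs inside each set, as in [14], gives
$$\operatorname{avg}_Fd\ge r-\operatorname{avg}_Fh+\tfrac{|F|-1}2,\qquad\operatorname{avg}_Gd\le r-\tfrac{|G|+1}2+\operatorname{avg}_Gh.$$
Sorting by wins ensures $\operatorname{avg}_Fd\le\operatorname{avg}_Gd$. So one of the two averages of $h$ is at least $(|F|+|G|)/4$. By (5) and Jensen's inequality,
$$\ell\ge\eta_{2t}\min(|F|,|G|)\,(|F|+|G|)^2/128.\tag{6}$$

Match the irrelevant items $v$ in the top $r$ with the relevant items $u$ outside it. Then $r_{\rm rank}=\sum_{(v,u)}(b_{\pi_v}-b_{\pi_u})$. We split the pairs into three groups.

1. *Pairs with $\pi_u>4r$.* Put $t=\pi_u$. Item $u$ has the largest $d$ among the top $t$, so $d(u)\ge(t-1)/2$ and $h(u)\ge d(u)-(r-1)\ge t/4$. By (4) and (5), $b_1-b_{\pi_u}\le512\gamma\kappa(u)$. Thus even $\sum(b_1-b_{\pi_u})$ over this group is $O(\gamma\ell)$.

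2. *Pairs with $\pi_u\le4r$ and $\pi_v\le r/2$.* Let $F$ be the set of these items $v$, so that $|F|\le r/2$. The group contributes at most $|F|(b_1-b_{4r})$. At least $r/2$ relevant items have positions greater than $r/2$. If at least $r/4$ of them lie beyond $4r$, the contribution is at most twice the sum bounded in group 1. Otherwise, at least $r/4$ lie in $(r/2,4r]$. Taking these as $G$ in (6) gives $\ell=\Omega(|F|r^2\eta_{8r})$, and (4) bounds the contribution by $O(\gamma\ell)$.

3. *The remaining pairs.* Let $p>r/2$ be their least $\pi_v$, let $q\le4r$ be their greatest $\pi_u$, and put $w=q-p+1$. They contribute at most $w^2\eta_p\le256\gamma w^2\eta_{8r}$. If at least half the items in positions $p,\dots,q$ are relevant, take those as $G$ and the item at $p$ as $F$. Otherwise, take the irrelevant ones as $F$ and the item at $q$ as $G$. In both cases (6) gives $\ell\ge\eta_{8r}w^2/512$.

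Hence $r_{\rm rank}=O(\gamma\ell)$.

*Lower bound.* Let $\alpha>1$ and $n\ge7$, and let $m$ be the largest odd integer with $2m+1\le n$. Take regular tournaments $A$ and $B$ of size $m$ and an item $u$, with $u\to A\to B\to u$. Let all other items lose to these.

The values of $d$ on $A$, $u$ and $B$ are $(m+1)/2<m<(3m-1)/2$. So $u$ is in position $m+1$, above all of $B$. Make $u$ the only relevant item. Apart from the common normalizer,
$$r_{\rm rank}\ge1-2^{-\alpha},\qquad r_{\rm class}\le m\,b_{m+1}\le m^{1-\alpha}.$$
The ratio is therefore $\Omega(n^{\alpha-1})$. ∎
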